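# WHEN BOUNDEDNESS AND STABILITY ARE EQUIVALENT FOR SEMI-AFFINE VARIATIONAL INEQUALITIES ON ALL CLOSED CONVEX SUBSETS

Claude

*Autonomous unpublished manuscript*

**Abstract.** N. N. Tam proved that, for a semi-affine variational inequality on a closed convex set $\Delta\subset R^n$, three properties are equivalent: the solution set is nonempty and bounded, an interior feasibility condition holds, and solvability survives small perturbations. He assumed that the matrix is copositive plus on the recession cone of $\Delta$ and that its quadratic form is bounded below on $\Delta$. These assumptions pass to closed convex subsets. We replace them by weaker conditions which are necessary and sufficient for the equivalence to hold for every constant term and every nonempty closed convex subset of $\Delta$. Under these conditions, stability extends to continuous nonlinear perturbations of the map together with perturbations of the set. For polyhedral $\Delta$ the criterion is purely algebraic.

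*Mathematics Subject Classification.* 49J40, 90C31, 90C33.

*Key words and phrases.* Semi-affine variational inequality, stability, recession cone, copositive plus matrix, necessary and sufficient condition.

## 1. Introduction

Given a matrix $M\in R^{n\times n}$, a vector $q\in R^n$ and a nonempty closed convex set $C\subset R^n$, the *semi-affine variational inequality problem* $\mathrm{VI}(M,q,C)$ asks for a point $x$ with

$$x\in C,\qquad \langle Mx+q,y-x\rangle\ge 0\quad\forall y\in C. \tag{1.1}$$

We write $\mathrm{Sol}(M,q,C)$ for the set of such points, $0^+C$ for the recession cone of $C$, and $K^*$ for the positive dual of a cone $K$. We study three properties of (1.1):

(a) $\mathrm{Sol}(M,q,C)$ is nonempty and bounded.

(b) $q\in\mathrm{int}\big((0^+C)^*-MC\big)$.

(c) $\mathrm{Sol}(M',q',C)\ne\emptyset$ for all $(M',q')$ in some neighborhood of $(M,q)$.

Their relations were investigated by Robinson [15], Gowda and Seidman [8], and Gowda and Pang [7]. Answering a question from [8], Tam [17, Theorem 2.3] proved that they are equivalent for $C=\Delta$ under two assumptions:

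(i) $M$ is *copositive plus* on $0^+\Delta$, that is, $\langle Mv,v\rangle\ge0$ on $0^+\Delta$, with equality only if $(M+M^T)v=0$;

(ii) $\langle Mx,x\rangle$ is bounded below on $\Delta$.

His examples show that (ii) cannot simply be deleted and that (i) cannot be reduced to copositivity.

Related results rest on other hypotheses. For pseudomonotone maps, Crouzeix [2] characterized nonempty compact solution sets, and He [10] studied their stability. For the orthant and for polyhedra, there are existence theorems for matrix classes larger than the copositive plus class; see Eaves [3], Gowda [6], Flores-Bazán and López [5], and Kim, Huber and Ferris [12]. Gowda and Sossa [9], Ma, Zheng and Huang [14], and Hieu [11] gave sufficient conditions for nonempty compact solution sets of weakly homogeneous or polynomial problems. For a linear map, [11, Theorem 4.1] yields (a) if $0\in C$, $\langle Mx,x\rangle\ge0$ on $C$, and $\langle q,v\rangle>0$ for all nonzero $v\in\mathrm{Sol}(M,0,0^+C)$.

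Assumptions (i) and (ii) do not involve $q$, and they pass to closed convex subsets. Let us say that an implication or an equivalence holds *hereditarily on $\Delta$* if it holds for every $q\in R^n$ and every nonempty closed convex $C\subset\Delta$. Tam's theorem then says that (i) and (ii) make (a), (b), (c) hereditarily equivalent.

We determine all pairs $(M,\Delta)$ for which this conclusion is true. To our knowledge, no such characterization has been given before. Both (i) and (ii) are weakened, and the conclusion is strengthened to cover nonlinear perturbations and moving sets. The criterion admits maps which are not copositive, pseudomonotone or coercive on $\Delta$ (Example 3.2). Its necessity part concerns the whole family of subsets: we do not characterize the equivalence on one isolated set, and we do not claim to contain the results for a fixed set quoted above.

Several ingredients are borrowed. The ray argument in Lemma 2.2 adapts that of [17]. Truncation, normalization and the family $M+\mu I$ are standard tools, as is the passage from an a priori bound to stability; see [4, Chapters 2 and 5]. Condition (A) below is akin to the weighted relations between $Mv$ and $M^Tv$ used by Eaves [3]. Lower limits of $\langle Mx,x\rangle/\|x\|$ are of the type used in the recession function of Brézis and Nirenberg [1].

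From now on, $M$ and a nonempty closed convex set $\Delta\subset R^n$ are fixed, and $L$ is the linear subspace parallel to the affine hull of $\Delta$. Thus $0^+C\subset0^+\Delta\subset L$ for every nonempty closed convex $C\subset\Delta$. We put

$$Q(x)=\langle Mx,x\rangle,\qquad Z=\{v\in0^+\Delta:\ \|v\|=1,\ Q(v)\le0\}.$$

A sequence $\{x^k\}$ *has direction* $v$ if $\|x^k\|\to\infty$ and $x^k/\|x^k\|\to v$. If such a sequence lies in a closed convex set $C$, then $v\in0^+C$ [16, Theorem 8.2]. We write $C_k\to C$ if each point of $C$ is the limit of a sequence $y^k\in C_k$, and each cluster point of any sequence $y^k\in C_k$ lies in $C$.

## 2. Perturbation results

The following two conditions take the place of (i) and (ii).

**(A)** For every $v\in Z$ there is $\lambda>0$, which may depend on $v$, such that $Mv+\lambda M^Tv\in L^\perp$.

**(G)** For every $v\in Z$ and every sequence $\{x^k\}\subset\Delta$ with direction $v$:

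- (G1) if $\{\langle Mv,x^k\rangle\}$ is bounded, then $\displaystyle\liminf_{k\to\infty}\frac{Q(x^k-\|x^k\|v)}{\|x^k\|}\ge0$;
- (G2) if $\langle Mv,x^k\rangle\to-\infty$, then $\displaystyle\liminf_{k\to\infty}\frac{Q(x^k)}{\|x^k\|}>-\infty$.

We also use the two halves of (A):

**(A1)** For every $v\in Z$ there is $\lambda\ge0$ such that $Mv+\lambda M^Tv\in L^\perp$.

**(A2)** For every $v\in Z$ there is $\nu\ge0$ such that $M^Tv+\nu Mv\in L^\perp$.

To (a), (b), (c) we add a stronger form of stability.

(d) The set $S=\mathrm{Sol}(M,q,C)$ is nonempty, the sets $\mathrm{Sol}(M,q',C)$ with $q'$ near $q$ lie in a common ball, and the following holds:

> (P) Let $C_k\subset R^n$ be nonempty closed convex sets with $C_k\to C$. Let $F_k:R^n\to R^n$ be continuous maps converging to $x\mapsto Mx+q$ uniformly on bounded sets. Then for all large $k$ there are points $z^k\in C_k$ such that $\langle F_k(z^k),y-z^k\rangle\ge0$ for all $y\in C_k$, and $\mathrm{dist}(z^k,S)\to0$.

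The sets $C_k$ need not lie in $\Delta$. Our principal result is the first theorem below.

**Theorem 2.1.** *For any $M\in R^{n\times n}$ and any nonempty closed convex $\Delta\subset R^n$, the following statements are equivalent:*

(1) *Conditions* (A) *and* (G) *hold.*

(2) *Properties* (a), (b), (c), (d) *are equivalent hereditarily on $\Delta$.*

(3) (a) $\Leftrightarrow$ (b) *holds hereditarily on $\Delta$.*

(4) (a) $\Leftrightarrow$ (c) *holds hereditarily on $\Delta$.*

**Theorem 2.2.** (1) *The implication* (a) $\Rightarrow$ (b) *holds hereditarily on $\Delta$ if and only if* (A1) *holds.*

(2) *If* (A2) *and* (G) *hold, then* (b) $\Rightarrow$ (d) *holds hereditarily on $\Delta$. Conversely, if $\dim\Delta\ge2$ and* (b) $\Rightarrow$ (a) *holds hereditarily on $\Delta$, then* (A2) *and* (G) *hold.*

**Theorem 2.3.** *Suppose that $\Delta$ is polyhedral; its subsets $C$ need not be. Then each of the following is equivalent to the statements of Theorem 2.1:*

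(5) *Condition* (A) *holds.*

(6) (a) $\Rightarrow$ (c) *holds hereditarily on $\Delta$.*

*If also $\dim\Delta\ge2$, then* (b) $\Leftrightarrow$ (c) *holds hereditarily on $\Delta$ if and only if* (A2) *holds.*

**Theorem 2.4.** *Consider the condition, void when $\Delta$ is bounded,*

$$\liminf_{x\in\Delta,\ \|x\|\to\infty}\frac{Q(x-p)}{\|x\|}\ge0\qquad\forall p\in\Delta. \tag{2.1}$$

*Assumptions* (i) *and* (ii) *imply* (2.1), *and* (2.1) *implies* (A) *and* (G). *If $M$ is symmetric, then* (2.1) *is equivalent to the statements of Theorem 2.1.*

**Remark 2.1.** Theorems 2.1 and 2.4 contain [17, Theorem 2.3], and hence the other two theorems of [17]. Under (i), condition (A) holds with $\lambda=1$, so (G) is the exact substitute for (ii) in the hereditary statement.

**Remark 2.2.** The subsets are needed for necessity. If $M=-I$ and $C=\Delta=R^n$, then (a), (b), (c) hold for every $q$, while (A) fails.

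We turn to the proofs. For any data,

$$\text{(d)}\Rightarrow\text{(a)},\qquad \text{(d)}\Rightarrow\text{(P)}\Rightarrow\text{(c)}\Rightarrow\text{(b)}. \tag{2.2}$$

To obtain (c) from (P), take $C_k=C$ and $F_k(x)=M^kx+q^k$ with an arbitrary sequence $(M^k,q^k)\to(M,q)$. For the last implication, let $x\in\mathrm{Sol}(M,q',C)$. Testing with $y=x+v$, $v\in0^+C$, gives $Mx+q'\in(0^+C)^*$. So under (c), every $q'$ near $q$ belongs to $(0^+C)^*-MC$.

Whenever a vector $v\in Z$ has been chosen, we write

$$f(x)=\langle Mv,x\rangle,\qquad g(x)=\langle Mx,v\rangle,\qquad h=f+g.$$

Then (A1) means $f=-\lambda g$ on $L$, and (A2) means $g=-\nu f$ on $L$. Together they are equivalent to (A): if $\lambda=0$, then $f$ and $g$ both vanish on $L$, and $\lambda=1$ works as well. Since $v\in L$ and $f(v)=g(v)=Q(v)$, either of (A1), (A2) forces $Q(v)=0$. In that case

$$\frac{Q(x-\|x\|v)}{\|x\|}=\frac{Q(x)}{\|x\|}-h(x)\qquad(x\ne0). \tag{2.3}$$

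**Lemma 2.1** ([17, Lemma 2.1]). *Property* (b) *holds if and only if for each nonzero $v\in0^+C$ there is $y\in C$ with $\langle My+q,v\rangle>0$.*

The next three lemmas give the sufficiency of our conditions.

**Lemma 2.2.** *Under* (A1), *the implication* (a) $\Rightarrow$ (b) *holds hereditarily on $\Delta$.*

*Proof.* Suppose that (b) fails and that $x\in\mathrm{Sol}(M,q,C)$. By Lemma 2.1, some unit vector $v\in0^+C$ satisfies $\langle My+q,v\rangle\le0$ for all $y\in C$. Taking $y=x+tv$ and $t\to\infty$ gives $Q(v)\le0$. Hence $v\in Z$, and $Q(v)=0$ by (A1). As $x$ is a solution, $\langle Mx+q,v\rangle\ge0$, so this number is zero. For $y\in C$ we obtain

$$f(y-x)=-\lambda g(y-x)=-\lambda\langle My+q,v\rangle\ge0.$$

Therefore, for all $t\ge0$,

$$\langle M(x+tv)+q,\,y-x-tv\rangle=\langle Mx+q,y-x\rangle+tf(y-x)\ge0.$$

The solution set thus contains a ray, and (a) fails. □

**Lemma 2.3.** *Assume* (A2) *and* (G). *Let $C\subset\Delta$ be nonempty, closed and convex, and let* (b) *hold. Then there are $\varepsilon,\rho>0$ such that $\|x\|<\rho$ whenever $x\in\mathrm{Sol}(M+\mu I,q',C)$, $\mu\ge0$ and $\|q'-q\|<\varepsilon$.*

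*Proof.* Otherwise there are $q^k\to q$, $\mu_k\ge0$ and $x^k\in\mathrm{Sol}(M+\mu_kI,q^k,C)$ such that $\{x^k\}$ has some direction $v\in0^+C$. Put

$$t_k=\|x^k\|,\quad u^k=x^k/t_k,\quad \ell_k=Q(x^k)/t_k,\quad m_k=\mu_kt_k\ge0,\quad \kappa=\langle q,v\rangle.$$

Dividing the inequality that defines $x^k$ by $t_k$, we get for each fixed $y\in C$

$$\ell_k+m_k\Big(1-\frac{\langle u^k,y\rangle}{t_k}\Big)\le f(y)-\kappa+o(1). \tag{2.4}$$

In particular $\{\ell_k\}$ is bounded above, so $Q(v)=\lim\ell_k/t_k\le0$ and $v\in Z$. By (A2), $Q(v)=0$ and $g=-\nu f$ on $L$ for some $\nu\ge0$. Testing instead with $x^k+v\in C$ gives

$$g(x^k)+\langle q^k,v\rangle+m_k\langle u^k,v\rangle\ge0. \tag{2.5}$$

The coefficients of $m_k$ in (2.4) and (2.5) tend to $1$. After passing to a subsequence, one of three cases occurs.

*Case 1: $f(x^k)\to-\infty$.* With $y=x^j$, (2.4) gives $\limsup_k\ell_k\le f(x^j)-\kappa$ for each $j$. Hence $\ell_k\to-\infty$, contrary to (G2).

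*Case 2: $f(x^k)\to\bar f\in R$.* Since $g(x^k-x^1)=-\nu f(x^k-x^1)$, the numbers $g(x^k)$ have a finite limit $\bar g$. By (G1) and (2.3), $\liminf\ell_k\ge\bar f+\bar g$. Then (2.4) shows that $\{m_k\}$ is bounded, and we may assume $m_k\to m\ge0$. In the limit, (2.5) and (2.4) yield

$$0\le\bar g+\kappa+m\le f(y)-\bar f\qquad\forall y\in C.$$

Thus $f\ge\bar f$ on $C$. Taking $y=x^j$ and $j\to\infty$, we also find $\bar g+\kappa=-m$. Consequently, for every $y\in C$,

$$\langle My+q,v\rangle=g(y)+\kappa=\bar g+\kappa-\nu\big(f(y)-\bar f\big)\le-m\le0.$$

By Lemma 2.1, this contradicts (b).

*Case 3: $f(x^k)\to+\infty$.* Condition (G) does not apply directly to $\{x^k\}$, so we contract the sequence toward a fixed point $y\in C$. Put $s_k=f(x^k-y)$. Then $s_k\to+\infty$ and $s_k/t_k\to f(v)=0$. Since $g(x^k)=g(y)-\nu s_k$, (2.5) gives $\liminf m_k/s_k\ge\nu$. Hence, by (2.4),

$$\limsup_{k\to\infty}\ell_k/s_k\le-\nu. \tag{2.6}$$

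For large $k$ define

$$\theta_k=1/s_k\in(0,1),\qquad z^k=\theta_kx^k+(1-\theta_k)y\in C,\qquad r_k=\theta_kt_k.$$

We have $r_k\to\infty$ and $z^k/r_k\to v$. So $\{z^k\}$ has direction $v$, and $\|z^k\|/r_k\to1$. Moreover,

$$f(z^k)=f(y)+1,\qquad h(z^k)=h(y)+1-\nu,$$

$$\frac{Q(z^k)}{r_k}=\frac{\ell_k}{s_k}+(1-\theta_k)\langle(M+M^T)u^k,y\rangle+(1-\theta_k)^2\frac{Q(y)}{r_k}.$$

By (2.6), $\limsup Q(z^k)/\|z^k\|\le h(y)-\nu$. Now (2.3) gives

$$\limsup_{k\to\infty}\frac{Q(z^k-\|z^k\|v)}{\|z^k\|}\le-1.$$

As $f(z^k)$ is constant, this contradicts (G1). □

**Lemma 2.4.** *Let $C$ be closed and convex, and let $B$ be a closed ball whose interior meets $C$. If $\mathrm{Sol}(M,q,C\cap B)\subset\mathrm{int}B$, then $S=\mathrm{Sol}(M,q,C)$ is nonempty and* (P) *holds.*

*Proof.* We use two facts. First, a variational inequality with a continuous map on a nonempty compact convex set has a solution (the Hartman–Stampacchia Theorem [13, Chapter I, Theorem 3.1]). Second, if $D$ is convex, a solution $z$ on $D\cap B$ which lies in $\mathrm{int}B$ is a solution on $D$. Indeed, for $y\in D$ one can test with $z+\theta(y-z)$, where $\theta>0$ is small. These facts give $S\ne\emptyset$.

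Let $C_k$ and $F_k$ be as in (P). For large $k$ the set $C_k\cap B$ is nonempty, so the variational inequality for $F_k$ on $C_k\cap B$ has a solution $z^k$. Let $z\in C\cap B$ be any cluster point of $\{z^k\}$.

Each $y\in C\cap\mathrm{int}B$ is a limit of points $y^k\in C_k\cap B$. Passing to the limit along a subsequence in $\langle F_k(z^k),y^k-z^k\rangle\ge0$ gives $\langle Mz+q,y-z\rangle\ge0$. By convexity, $C\cap\mathrm{int}B$ is dense in $C\cap B$. Hence $z\in\mathrm{Sol}(M,q,C\cap B)$, and so $z\in S\cap\mathrm{int}B$.

This holds for every cluster point of the bounded sequence $\{z^k\}$. Thus $\mathrm{dist}(z^k,S)\to0$, and $z^k\in\mathrm{int}B$ for large $k$. For such $k$, the point $z^k$ is a solution on $C_k$. □

The last two lemmas give necessity. In both, $C$ denotes a nonempty closed convex subset of $\Delta$.

**Lemma 2.5.** (1) *If* (A1) *fails, then for some $q$ and $C$ property* (a) *holds and* (b) *fails.*

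(2) *If* (A2) *fails and $\dim\Delta\ge2$, then for some $q$ and $C$ property* (b) *holds and $\mathrm{Sol}(M,q,C)=\emptyset$.*

(3) *If* (A1) *holds and* (A2) *fails, then for some $q$ and $C$ property* (a) *holds and* (c) *fails.*

*Proof.* Fix $p$ in the relative interior of $\Delta$, and let $v\in Z$ be a vector at which the condition in question fails. Suppose that $u\in L$ is linearly independent of $v$. Multiplying $u$ by a small positive number preserves the signs of $f(u)$, $g(u)$, $Q(u)$, so we may assume $p+u\in\Delta$. Then

$$H=\{p+su+tv:\ 0\le s\le1,\ t\ge0\}\subset\Delta.$$

Identify $x=p+su+tv$ with $(s,t)$, and put

$$F_1=\langle Mx+q,u\rangle=Q(u)s+f(u)t+q_1,$$
$$F_2=\langle Mx+q,v\rangle=g(u)s+Q(v)t+q_2.$$

The numbers $q_1=\langle Mp+q,u\rangle$ and $q_2=\langle Mp+q,v\rangle$ can be prescribed freely by the choice of $q$.

Let $C\subset H$ satisfy $v\in0^+C$. A point $(s,t)\in C$ is a solution exactly when

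$$(s'-s)F_1(s,t)+(t'-t)F_2(s,t)\ge0\qquad\forall(s',t')\in C.$$

In particular, $F_2\ge0$ at every solution. By Lemma 2.1, (b) holds exactly when $F_2>0$ somewhere on $C$.

We shall also use the simplest case of the Farkas lemma: if a linear form $\varphi$ on $L$ is not a nonnegative multiple of a linear form $\psi$, then $\psi(u)\ge0>\varphi(u)$ for some $u\in L$.

(1) If $Q(v)<0$, take $C=\{p+tv:t\ge0\}$ and $q=-Mp$. Then $\langle M(p+tv)+q,v\rangle=tQ(v)$. So $p$ is the only solution, and (b) fails.

If $Q(v)=0$, the Farkas lemma provides $u\in L$ with $g(u)\le0$ and $f(u)<0$. This vector is independent of $v$, because $f(v)=0$. Take $q_1=q_2=0$ and

$$C=\{(s,t):\ t\ge0,\ 0\le s\le t/(1+t)\}.$$

On $C$ we have $F_2=g(u)s\le0$, so (b) fails. The point $(0,0)$ is a solution. At any solution $F_2=0$, and then $F_1\ge0$ because $s$ does not attain its supremum on $C$. This gives $t\le|Q(u)|/|f(u)|$. Hence (a) holds.

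(2) There is $u\in L$, independent of $v$, with $f(u)\ge0$ and $g(u)>0$. If $Q(v)=0$, apply the Farkas lemma to $\varphi=g$, $\psi=-f$ and change the sign of the resulting vector; independence follows from $g(v)=0$. If $Q(v)<0$, take any $u\in L$ close to $-v$ and not parallel to $v$.

Let $C=H$, $q_1=|Q(u)|+1$ and $q_2=-g(u)/2$. Then $F_2(1,0)>0$, so (b) holds. Since $F_1>0$ on $H$, a solution must have $s=0$. But $F_2(0,t)<0$ for all $t\ge0$, so there is no solution.

(3) Here $Q(v)=0$, and the number $\lambda$ in (A1) is zero, since otherwise $\nu=1/\lambda$ would satisfy (A2). Thus $f=0$ on $L$. The form $g$ does not vanish identically on $L$, since otherwise $\nu=0$ would satisfy (A2).

Choose $u\in L$ with $g(u)<0$; it is independent of $v$. As $Q(u+\tau v)=Q(u)+\tau g(u)$ and $g(u+\tau v)=g(u)$, we may also assume $Q(u)<0$. Take $C=H$ and $q_2=-g(u)/2$, so that

$$F_1=Q(u)s+q_1,\qquad F_2=g(u)\big(s-\tfrac12\big).$$

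At a solution we have $s\le1/2$, and therefore $F_1\ge0$. If $q_1<0$, this is impossible. If $q_1=0$, it forces $s=0$, and then $F_2>0$ forces $t=0$; the point $(0,0)$ is indeed a solution. So (a) holds when $q_1=0$. An arbitrarily small change of $q$ makes $q_1$ negative and leaves $q_2$ unchanged, so (c) fails. □

**Lemma 2.6.** *If* (A2) *holds and* (G) *fails, then for some $q$ and $C$ properties* (b) *and* (c) *hold and $\mathrm{Sol}(M,q,C)$ is unbounded.*

*Proof.* Let $v\in Z$ and $\{x^k\}\subset\Delta$ violate (G). We first show that, after passing to a subsequence, $Q(x^k)/\|x^k\|$ has a limit $\ell\in[-\infty,\infty)$ and there is $\kappa\in R$ with

$$g(x^j)+\kappa>0,\qquad f(x^j)-\kappa-\ell>0\qquad\forall j. \tag{2.7}$$

If (G1) is violated, then by (A2) and (2.3) we may assume that $f(x^k)\to\bar f$ and $g(x^k)\to\bar g$, with finite limits, and that $\ell<\bar f+\bar g$. Choose $\kappa$ with $-\bar g<\kappa<\bar f-\ell$ and discard finitely many terms.

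If (G2) is violated, we may assume $\ell=-\infty$. Since $f(x^k)\to-\infty$, (A2) shows that $\{g(x^k)\}$ is bounded below. Any sufficiently large $\kappa$ then satisfies (2.7).

Put $q=\kappa v$, $F(x)=Mx+q$ and $\delta_j=(g(x^j)+\kappa)/2$. For fixed $j$ and $k\to\infty$,

$$\frac{\langle F(x^j),x^k-x^j\rangle}{\|x^k-x^j\|}\to2\delta_j>0,\qquad
\frac{\langle F(x^k),x^j-x^k\rangle}{\|x^k\|}\to f(x^j)-\kappa-\ell\in(0,\infty].$$

Choosing terms one after another, we can therefore pass to a subsequence such that, whenever $j<k$,

$$\langle F(x^j),x^k-x^j\rangle\ge\delta_j\|x^k-x^j\|,\qquad\langle F(x^k),x^j-x^k\rangle\ge0. \tag{2.8}$$

Let $C\subset\Delta$ be the closed convex hull of this subsequence. By (2.8), for each $j$ the closed convex set $\{y:\langle F(x^j),y-x^j\rangle\ge0\}$ contains every $x^k$, and hence contains $C$. So every $x^j$ is a solution, and the solution set is unbounded.

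The set $\{y:\langle F(x^1),y-x^1\rangle\ge\delta_1\|y-x^1\|\}$ is also closed and convex, and it contains $C$ for the same reason. By the Cauchy–Schwarz inequality, $x^1\in\mathrm{Sol}(M',q',C)$ whenever $\|M'x^1+q'-F(x^1)\|\le\delta_1$. Thus (c) holds, and (b) follows from (2.2). □

*Proof of Theorem 2.2.* Part (1) follows from Lemma 2.2 and Lemma 2.5(1).

For part (2), assume (A2), (G) and (b). Take $\rho$ from Lemma 2.3, enlarged so that the interior of $B=\{x:\|x\|\le\rho\}$ meets $C$. The relative interiors of $B$ and $C$ then intersect. So the normal cone to $C\cap B$ at any of its points is the sum of the normal cones to $C$ and to $B$ [16, Corollary 23.8.1].

Every normal to $B$ at $x$ has the form $\mu x$ with $\mu\ge0$. Hence each $x\in\mathrm{Sol}(M,q,C\cap B)$ belongs to $\mathrm{Sol}(M+\mu I,q,C)$ for some $\mu\ge0$, and Lemma 2.3 gives $\|x\|<\rho$. Lemma 2.4 now yields solvability and (P). The uniform bound in (d) is Lemma 2.3 with $\mu=0$.

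Conversely, let $\dim\Delta\ge2$ and let (b) $\Rightarrow$ (a) hold hereditarily. Lemma 2.5(2) gives (A2), and then Lemma 2.6 gives (G). □

*Proof of Theorem 2.1.* (1) $\Rightarrow$ (2) follows from Theorem 2.2 and (2.2). Clearly (2) implies (3) and (4).

(3) $\Rightarrow$ (1): Lemma 2.5(1) gives (A1). If $\dim\Delta\ge2$, Lemma 2.5(2) gives (A2). If $\dim\Delta\le1$, any $v\in Z$ spans $L$ and satisfies $f(v)=g(v)=0$, so (A2) holds again. Lemma 2.6 then gives (G).

(4) $\Rightarrow$ (1): By (2.2), (a) $\Rightarrow$ (b) holds hereditarily, so Lemma 2.5(1) gives (A1). Lemma 2.5(3) gives (A2), and Lemma 2.6 gives (G). □

*Proof of Theorem 2.3.* We first show that (A2) implies (G). Write $\Delta=P+K$, where $P$ is a polytope and the cone $K=0^+\Delta$ is generated by $d^1,\dots,d^N$ [16, Theorem 19.1]. By (A2), $Q\ge0$ on $K$. For $v\in Z$ and $d\in K$ we therefore have

$$h(d)=\lim_{\tau\downarrow0}Q(v+\tau d)/\tau\ge0.$$

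Let $\{x^k\}\subset\Delta$ have direction $v$. Consider any decomposition $x^k=p^k+w^k$ with $\{p^k\}$ bounded and $w^k\in K$. Since $Q(w^k)\ge0$ and $w^k/\|x^k\|\to v$,

$$\frac{Q(x^k)}{\|x^k\|}\ge\frac{\langle(M+M^T)w^k,p^k\rangle+Q(p^k)}{\|x^k\|}=h(p^k)+o(1). \tag{2.9}$$

This proves (G2).

Now let $\{f(x^k)\}$ be bounded. By (A2), $\{h(x^k)\}$ is bounded, and hence so is $\{h(w^k)\}$. Write $w^k=\sum_i\tau_i^kd^i$ with $\tau_i^k\ge0$. For each $i$ with $h(d^i)>0$, the sequence $\{\tau_i^k\}$ is bounded. Moving these terms into $p^k$, we obtain a decomposition with $h(p^k)=h(x^k)$. Then (2.9) and (2.3) give (G1).

Thus (5) is equivalent to statement (1) of Theorem 2.1, and it implies (6). Conversely, (6) gives (A1) by (2.2) and Lemma 2.5(1), and then (A2) by Lemma 2.5(3). The last assertion follows from Theorem 2.2(2), (2.2) and Lemma 2.5(2). □

*Proof of Theorem 2.4.* If $p\in\Delta$ and $\{x^k\}\subset\Delta$ has direction $v\in Z$, then

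$$\frac{Q(x^k-p)}{\|x^k\|}=\frac{Q(x^k)}{\|x^k\|}-h(p)+o(1). \tag{2.10}$$

Assume (2.1), and let $v\in Z$ and $y,p\in\Delta$. Letting $t\to\infty$ in

$$Q(y+tv-p)=Q(y-p)+t\,h(y-p)+t^2Q(v),$$

we find that $Q(v)=0$ and $h(y-p)\ge0$. Exchanging $y$ and $p$ shows that $h=0$ on $L$. This is (A) with $\lambda=1$. Since $h$ is constant on $\Delta$, relations (2.1), (2.10) and (2.3) give both (G1) and (G2).

Next suppose that (2.1) fails. Then there are $p\in\Delta$, $\eta>0$ and a sequence $\{x^k\}\subset\Delta$ with some direction $v$ such that $Q(x^k-p)\le-\eta\|x^k\|$. Dividing by $\|x^k\|^2$ shows that $v\in Z$.

If (i) holds, then $h=0$, and (2.10) shows that (ii) fails. If $M$ is symmetric and (A) holds, then $f=g=0$ on $L$. In that case $f(x^k)$ is constant and $h(x^k)=h(p)$, so (2.10) and (2.3) show that (G1) fails. This proves the remaining assertions. □

## 3. Examples

We begin with a complete classification on a family of nonpolyhedral sets.

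**Example 3.1.** For $r>1$, let

$$\Delta_r=\{x\in R^2:\ x_2\ge|x_1|^r\},\qquad M=\begin{bmatrix}\alpha&\beta\\ \gamma&\delta\end{bmatrix}.$$

Then (a), (b), (c), (d) are hereditarily equivalent on $\Delta_r$ exactly in the following cases:

1. $\delta>0$;
2. $\delta=0$, $\beta=\gamma=0$, and either $\alpha\ge0$ or $r>2$;
3. $\delta=0$, $\beta=-\gamma\ne0$, and either $\alpha\ge0$ or $r\ge2$;
4. $\delta=0$, $\beta\gamma<0$ and $|\beta|<|\gamma|$.

To verify this, note that $L=R^2$ and that $0^+\Delta_r$ is generated by $v=(0,1)^T$. If $\delta>0$, then $Z=\emptyset$. If $\delta<0$, then (A) fails. For $\delta=0$ we have

$$f(x)=\beta x_1,\qquad g(x)=\gamma x_1,\qquad Q(x)=\alpha x_1^2+(\beta+\gamma)x_1x_2.$$

So (A) means that $\beta=\gamma=0$ or $\beta\gamma<0$. As $\|x\|\to\infty$ in $\Delta_r$, we have $x_2/\|x\|\to1$. For either sign of $x_1$, the upper limit of $x_1^2/\|x\|$ is $0$, $1$ or $+\infty$ according as $r>2$, $r=2$ or $r<2$.

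If $\beta=\gamma=0$, then (G2) is void and (G1) reads $\liminf\alpha x_1^2/\|x\|\ge0$. This gives case 2.

Let $\beta\gamma<0$. When $x_1$ stays bounded, the expression (2.3) tends to $0$, so (G1) holds. When $\beta x_1\to-\infty$,

$$Q(x)/\|x\|=|x_1|\big(|\gamma|-|\beta|+o(1)\big).$$

Hence (G2) holds if $|\beta|<|\gamma|$ and fails if $|\beta|>|\gamma|$. If $|\beta|=|\gamma|$, then $Q(x)=\alpha x_1^2$, and (G2) holds exactly as stated in case 3.

For $\delta=0$, assumptions (i) and (ii) cover only the parts of cases 2 and 3 with $\alpha\ge0$. The different thresholds in these two cases show that the criterion depends on the skew-symmetric part of $M$, on which (i) and (ii) do not depend.

The next example shows how far case 4 lies from the usual hypotheses.

**Example 3.2.** On $\Delta_r$, take

$$M=\begin{bmatrix}0&1\\-2&0\end{bmatrix}.$$

For $v=(0,1)^T$, the number $\langle Mx+q,v\rangle=-2x_1+q_2$ is positive somewhere on $\Delta_r$. So (b) holds for $C=\Delta_r$ and every $q$, and therefore so does (d).

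On the other hand, $Q(v)=0$ and $(M+M^T)v\ne0$, so (i) fails. Along $x=(s,s^r)^T$ with $s\to+\infty$,

$$Q(x)=-x_1x_2\sim-\|x\|^{1+1/r}.$$

Thus (ii) fails, and the exponent can be arbitrarily close to $2$. Along the same curve, $\langle Mx+q,x-y\rangle/\|x\|\to-\infty$ uniformly for $y$ in bounded sets. Hence no coercivity condition requiring $\langle Mx+q,x-y\rangle\ge0$ for all large $x$ and some $y$ in a fixed bounded set can hold.

Finally, if $y$ is a solution, then $\langle My+q,x-y\rangle\ge0>\langle Mx+q,x-y\rangle$ for large $s$. So $x\mapsto Mx+q$ is not pseudomonotone on $\Delta_r$ for any $q$.

Assumption (i) is strictly weakened even on the orthant.

**Example 3.3.** Let

$$\Delta=R^2_+,\qquad M=\begin{bmatrix}0&2\\-1&0\end{bmatrix}.$$

Here $Q(x)=x_1x_2$ and $Z=\{(1,0)^T,(0,1)^T\}$. Condition (A) holds with $\lambda=1/2$ at the first vector and $\lambda=2$ at the second. The matrix is not copositive plus on $R^2_+$. Nevertheless, by Theorem 2.3, properties (a), (b), (c), (d) are equivalent for every $q$ and every nonempty closed convex $C\subset R^2_+$.

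The last example shows that polyhedrality is needed for statement (6) of Theorem 2.3, and that (b) $\Leftrightarrow$ (c) cannot be added to the list in Theorem 2.1.

**Example 3.4.** Put $r_0=0$ and $r_j=2^{2^j}$ for $j\ge1$. Let $\phi$ be the convex piecewise linear function on $[0,\infty)$ which interpolates $s^2$ at the points $r_j$. Take

$$\Delta=\{x\in R^2:\ x_1\ge0,\ x_2\ge\phi(x_1)\},\qquad M=\begin{bmatrix}-1&0\\0&0\end{bmatrix}.$$

Then $Z=\{(0,1)^T\}$ and (A) holds, but (G1) fails along $(r_j,r_j^2)^T$.

We claim that (b) $\Rightarrow$ (c) still holds hereditarily. For bounded $C$, property (c) follows from the Hartman–Stampacchia Theorem. For unbounded $C$, property (b) means $q_2>0$.

Put $\rho_j=r_jr_{j+1}=r_j^3$ for $j\ge1$. Every $x\in\Delta$ satisfies $x_2\ge(r_j+r_{j+1})x_1-\rho_j$. So $\|x\|=\rho_j$ implies $0\le x_1\le2r_j$. For a fixed $y\in C$ it follows that

$$\langle Mx+q,x-y\rangle=q_2\rho_j+O(r_j^2)$$

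uniformly over $x\in C$ with $\|x\|=\rho_j$. This is positive for large $j$. Lemma 2.4 therefore applies to the ball of radius $\rho_j$ about the origin and gives (c).

By (2.2) and Lemma 2.2, both (b) $\Leftrightarrow$ (c) and (a) $\Rightarrow$ (c) hold hereditarily on $\Delta$, although (G) fails. We do not know exact criteria for these two weaker statements when $\Delta$ is not polyhedral.
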